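\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\wQ}{\widehat{Q}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Classical majorants for quadratic costs of quantum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares the integral-of-square cost of a quantum process, subject to canonical commutation relations, with the same cost for its classical counterpart. The law of the counterpart is the Wigner measure of the process. We assume that it exists as a finite, possibly signed, measure with a finite second moment, which covers Gaussian states with continuous mean and covariance. We prove that every upper tail probability of the quantum cost is at most three times the classical one, for any dimension, time horizon and continuous commutator kernel. The factor $3$ is optimal in this class, and for nonnegative Wigner measures the best factor lies between $\re$ and $3$. No factor is needed when comparing the averages of a penalty whose derivatives of orders two to four are nonnegative, provided it is integrable in the signed case. For Gaussian states, orders two and three suffice, and the averaged penalty is then nonincreasing in the strength of the commutator. In neither result can the condition of highest order be omitted. The results bound the risks of open quantum harmonic oscillators, with vacuum inputs and Wigner-positive initial states, by those of classical linear diffusions.
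\end{abstract}

\noindent AMS Subject Classification: 81S22, 81S25, 81S30, 81Q93, 60E15, 60G15.

\section{Introduction}

The performance of a quantum system with continuous variables over a time interval $[0,T]$ is commonly assessed through
\begin{equation}\label{Q}
Q:=\int_0^T X(t)^\rT X(t)\,\rd t,
\end{equation}
where $X$ is a vector of self-adjoint quantum variables which the designer wishes to keep small. These variables do not commute in general and have no joint probability law. The cost $Q$ is a single observable and does have a law, but it is not obtained by integrating the square of a random trajectory.

The main tool for studying this law has been the quadratic-exponential functional (QEF) $\bE\re^{\theta Q/2}$, which provides Chernoff type bounds on its tail \cite{VPJ17,V22}. Vladimirov, Petersen and James \cite{VPJ21} expanded $X$ over the eigenbasis of its commutator kernel, represented the QEF by means of classical randomisation, and computed it for Gaussian states. In the stationary case, they also compared its growth rate with that for a classical Gaussian process with the same real covariance. They found the quantum rate to be the smaller of the two for small $\theta>0$ \cite[Sec.~9]{VPJ21}. Their randomised representation readily gives such an inequality between the two exponential moments at any finite horizon.

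This raises the question of whether the classical counterpart bounds the risk itself, that is, the probability of exceeding a given level of cost and the averages of penalties other than exponentials. An inequality between moment-generating functions does not decide this. Moreover, the two laws can look very different: in a ground state of $Q$, the quantum cost is deterministic while the classical one has a density.

The present paper answers the question as follows. Let $Q_*$ be the classical cost, and let $\bP_*$, $\bM$ denote the Wigner measure of the process and the integral over it. Whenever this measure exists as a finite signed measure with a finite second moment, we prove that
\begin{equation}\label{main}
\bP(Q\geqslant x)\leqslant 3\,\bP_*(Q_*\geqslant x),\qquad x\in\mR,
\end{equation}
and that the factor $3$ cannot be reduced in this generality. We also show that $\bE f(Q)\leqslant\bM f(Q_*)$ if $f'',f''',f''''\geqslant0$, with $f(Q_*)$ assumed integrable when $\bP_*$ is signed. For Gaussian states, $f'',f'''\geqslant0$ is enough, and $\bE f(Q)$ is nonincreasing as the commutator kernel is scaled up from zero to its actual value. Convexity of $f$ alone is not enough, even for zero-mean Gaussian states. None of these results requires stationarity or the absence of zero eigenvalues of the commutator kernel.

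The closest earlier work on the analytic side concerns integrals of Wigner functions over discs and balls \cite{F88,BDW99,LO10} and lower bounds for Weyl operators with radial symbols \cite{AJN15}; see Lerner's survey \cite{L24}. Those results compare a Weyl operator with a multiple of the identity, whereas (\ref{main}) compares it with a spectral projection. The Berezin--Lieb inequalities \cite{B72,L73} hold for all convex functions, but they use Wick and anti-Wick symbols and hence other classical processes. Two further precedents are worth noting. Truncated cubic moments and tail comparisons up to a constant factor are familiar from the Eaton--Pinelis inequalities for Rademacher sums \cite{P94}. Monotonicity of truncated quadratic moments in the Planck constant was found by Stubbe \cite{S10} for eigenvalue sums of Schr\"odinger operators.

The material is arranged in the following way. Section~\ref{sec:proc} defines the processes and their counterparts. Section~\ref{sec:mix} decomposes the classical cost over number states. Section~\ref{sec:key} bounds the resulting tail functions from below. Sections~\ref{sec:tail} and \ref{sec:conv} compare tail probabilities and convex penalties. Section~\ref{sec:gauss} establishes the Gaussian monotonicity. Section~\ref{sec:lim} examines the conditions on the penalty. Section~\ref{sec:osc} applies the results to open quantum harmonic oscillators. Section~\ref{sec:conc} concludes. Appendix~\ref{sec:app} estimates an oscillatory integral needed in Section~\ref{sec:key}.

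\section{Quantum Processes and Their Classical Counterparts}\label{sec:proc}

Following \cite{VPJ21}, let $X$ consist of $n$ time-varying self-adjoint operators with the canonical commutation relations (CCRs) $[X(s),X(t)^\rT]=2i\Lambda(s,t)$. The real kernel $\Lambda(s,t)=-\Lambda(t,s)^\rT$ is continuous and defines a compact skew self-adjoint integral operator $\cL$ on $\cH:=L^2([0,T],\mR^n)$. We understand the CCRs in the Weyl form: the variables $X[u]:=\int_0^Tu(t)^\rT X(t)\rd t$ are self-adjoint and satisfy
\[
\re^{iX[u+v]}=\re^{i\langle u,\cL v\rangle}\re^{iX[u]}\re^{iX[v]},\qquad u,v\in\cH .
\]
The commutative case $\cL=0$ is trivial for our purposes and is left aside.

The space $\cH$ has an orthonormal basis formed by vectors $e_j\in\ker\cL$ and pairs $u_k,v_k$ with $\cL v_k=\omega_ku_k$, $\cL u_k=-\omega_kv_k$ and $\omega_k>0$. Put $a_k:=2\omega_k$. Then $\xi_k:=X[u_k]/\sqrt{a_k}$ and $\eta_k:=X[v_k]/\sqrt{a_k}$ are mutually commuting position-momentum pairs. Hence, $\xi_k^2+\eta_k^2=2N_k+1$, where the number operators $N_k$ have spectrum $\mathbb{Z}_+:=\{0,1,2,\ldots\}$. The Parseval identity turns (\ref{Q}) into
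\begin{equation}\label{QKL}
Q=\sum_k a_k(2N_k+1)+\sum_j X[e_j]^2 .
\end{equation}
This is the expansion of \cite[Sec.~5]{VPJ21} with the null space of $\cL$ included, and we take it as the precise meaning of (\ref{Q}). The terms are nonnegative and strongly commuting. In a quantum state $\rho$, they can therefore be treated as ordinary random variables, with probability $\bP$ and expectation $\bE$.

We say that $X$ has a \emph{Wigner measure} if there is a finite signed Borel measure $\bP_*$ on $\cH$ such that
\begin{equation}\label{Wig}
\mathrm{Tr}(\rho\,\re^{iX[u]})=\int_\cH\re^{i\langle u,Y\rangle}\,\bP_*(\rd Y)\quad\text{for all }u\in\cH,
\qquad
\int_\cH\|Y\|^2\,|\bP_*|(\rd Y)<\infty .
\end{equation}
The integral over $\bP_*$ is denoted by $\bM$, and the classical cost is
\[
Q_*:=\|Y\|^2=\int_0^T|Y(t)|^2\rd t .
\]
When $\bP_*$ is nonnegative, it is the law of a random process $Y$, the classical counterpart of $X$. In particular, suppose $X$ is in a Gaussian state with continuous mean and real covariance kernel, which is what we mean by a Gaussian process below. Then $Y$ is the classical Gaussian process with this mean and covariance, and its covariance operator $\cP$ satisfies $\cP+i\cL\succcurlyeq0$; see \cite[Sec.~7]{VPJ21}.

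A \emph{truncation} retains $d\geqslant1$ of the pairs $u_k,v_k$ and finitely many of the $e_j$. It leads to the costs
\[
\wQ:=C+\sum_{k=1}^da_k(2N_k+1),\qquad \wQ_*:=q_0+\sum_{k=1}^dq_k ,
\]
where $C:=\sum_jX[e_j]^2$ and $q_0:=\sum_j\langle e_j,Y\rangle^2$ are sums over the retained indices, and $q_k:=\langle u_k,Y\rangle^2+\langle v_k,Y\rangle^2$. As the truncations exhaust the basis, $\wQ\uparrow Q$ and $\wQ_*\uparrow Q_*$.

\section{Number State Decomposition of the Classical Cost}\label{sec:mix}

The two costs are linked by a form of Mehler's formula \cite{CG69,L24}. It is the counterpart, for bounded operators, of the randomised representation in \cite[Appendix~A]{VPJ21}.

\begin{lemma}\label{lem:Meh}
Suppose $X$ has a Wigner measure. Then, for any truncation and any $s_0,\ldots,s_d\geqslant0$,
\begin{equation}\label{Meh}
\bM\,\re^{-\sum_{k=0}^ds_kq_k}=\bE\Big(\re^{-s_0C}\prod_{k=1}^d\frac{(1-s_ka_k)^{N_k}}{(1+s_ka_k)^{N_k+1}}\Big).
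\end{equation}
\end{lemma}

\begin{proof}
Substitute $u=\sum_k\sqrt{2s_k}(\gamma_ku_k+\gamma_k'v_k)+\sqrt{2s_0}\sum_j\gamma_j''e_j$ into (\ref{Wig}), with independent standard normal $\gamma_k,\gamma_k',\gamma_j''$, and average over these variables. All the integrands are bounded. The classical side becomes the left-hand side of (\ref{Meh}).

The operator $\re^{iX[u]}$ splits into commuting factors, and those associated with the $e_j$ average to $\re^{-s_0C}$. The average of $\re^{i\sqrt{2b}(\gamma_k\xi_k+\gamma_k'\eta_k)}$, where $b:=s_ka_k$, is invariant under phase rotations and is therefore a function of $N_k$. In the number state with $N_k=\nu$, the expectation of this Weyl operator is $\re^{-bx}L_\nu(2bx)$ \cite{CG69}. Here, $L_\nu$ is the Laguerre polynomial, and $x:=\frac12(\gamma_k^2+\gamma_k'^2)$ has the standard exponential law. It remains to use
\[
\int_0^\infty\re^{-(1+b)x}L_\nu(2bx)\,\rd x=\frac{(1-b)^\nu}{(1+b)^{\nu+1}} .\qedhere
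\]
\end{proof}

Let $\varepsilon_a$ be the exponential law with mean $a$, and let $\delta_0$ be the unit mass at zero. For $\nu\in\mathbb{Z}_+^d$, define $\mu_\nu$ as the convolution over $k=1,\ldots,d$ of the signed measures $\varepsilon_{a_k}*(2\varepsilon_{a_k}-\delta_0)^{*\nu_k}$. It has an exponentially decaying density on $\mR_+:=[0,\infty)$ and the transform
\begin{equation}\label{R}
R_\nu(z):=\int\re^{zx}\mu_\nu(\rd x)=\prod_{k=1}^d\frac{(1+a_kz)^{\nu_k}}{(1-a_kz)^{\nu_k+1}},\qquad \Re z<\frac1{\max_ka_k}.
\end{equation}
The $k$th factor equals $(1-a_k^2z^2)^{-1/2}\re^{(2\nu_k+1)\artanh(a_kz)}$. Expansion at the origin shows that $\mu_\nu$ has unit mass, and that its mean and variance are
\begin{equation}\label{mom}
m_\nu:=\sum_{k=1}^da_k(2\nu_k+1),\qquad \int(x-m_\nu)^2\mu_\nu(\rd x)=\sum_{k=1}^da_k^2 .
\end{equation}
With $N:=(N_1,\ldots,N_d)$, we have $\wQ=C+m_N$. Thus, (\ref{Meh}) says that the passage from the quantum cost to the classical one replaces each energy level $m_\nu$ with the signed measure $\mu_\nu$. The comparison reduces to properties of the tail functions
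\[
F_\nu(t):=\mu_\nu((t,\infty)),\qquad t\in\mR .
\]

\section{Tail Functions of Number States}\label{sec:key}

We need a lower bound on $F_\nu$ which is uniform in $d$, $\nu$ and $a_1,\ldots,a_d$. It will come from an exact integral along a path of steepest descent, a device used for incomplete gamma functions in \cite{T79}. By scaling and reordering, we assume in the proofs of this section that $a_1=\max_ka_k=1$. Since $F_\nu(t)=1$ for $t\leqslant0$, we fix $t>0$. We abbreviate $m:=m_\nu$ and $c_k:=2\nu_k+1$.

The two-sided Laplace transform of $F_\nu$ is $R_\nu(z)/z$ for $0<\Re z<1$. Its inversion yields
\begin{equation}\label{inv}
\pi F_\nu(t)=\Im\int_{1/2}^{1/2+i\infty}G(z)\,\rd z,\qquad G(z):=\frac{R_\nu(z)\re^{-tz}}{z}.
\end{equation}
The function $G$ is holomorphic in the open first quadrant $D$ and real on $(0,1)$, and $G(z)=O(|z|^{-2}\re^{-t\Re z})$ at infinity.

Every $z\in D$ has a unique representation
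\[
z=\frac1{\cosh\tau},\qquad \tau=\alpha-i\beta,\qquad\alpha>0,\quad0<\beta<\frac\pi2 .
\]
Here, $\sqrt{1-z^2}=\tanh\tau$ and $\re^{-\tau}=z/(1+\sqrt{1-z^2})$, with principal branches throughout. The angle $\beta=\beta(z)$ extends continuously as $0$ on $(0,1)$ and as $\frac\pi2$ on the positive imaginary axis. Also, $\beta(z)-\arg z\to0$ as $z\to0$. Since $\rd\tau=-\rd z/(z\sqrt{1-z^2})$,
\begin{equation}\label{H}
G(z)\,\rd z=-\re^{H(z)}\rd\tau,\qquad
H(z):=\sum_{k=1}^dc_k\artanh(a_kz)-tz-\frac12\sum_{k=2}^d\ln(1-a_k^2z^2).
\end{equation}
On the imaginary axis, $\re^{H(iy)}=V(y)\re^{i\phi(y)}$ and $-\rd\tau=\rd\ell$, where
\begin{equation}\label{phi}
\phi(y):=\sum_{k=1}^dc_k\arctan(a_ky)-ty,\qquad
V(y):=\prod_{k=2}^d\frac1{\sqrt{1+a_k^2y^2}},\qquad
\rd\ell:=\frac{\rd y}{y\sqrt{1+y^2}} .
\end{equation}
The phase $\phi$ is strictly concave on $\mR_+$, with $\phi(0)=0$, $\phi'(0)=m-t$ and $\phi(\infty)=-\infty$. Let $y_0$ be its largest zero in $\mR_+$, so that $y_0=0$ exactly when $t\geqslant m$. Also, put $y_\infty:=\frac\pi{2t}(\sum_kc_k+d-1)>y_0$.

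\begin{lemma}\label{lem:curve}
For each $y\in(y_0,y_\infty)$, there is a unique $z(y)=x(y)+iy\in D$ with $\Im H(z(y))=0$. This curve is smooth, and $w(y):=\re^{H(z(y))}$ is strictly decreasing. As $y\uparrow y_\infty$, we have $x(y)\to\infty$ and $w(y)\to0$. As $y\downarrow y_0$, the curve tends to a point $z_0$, which is $iy_0$ if $t\leqslant m$ and belongs to $(0,1)$ if $t>m$.
\end{lemma}

\begin{proof}
For $z\in D$, each fraction in
\[
H'(z)=\sum_{k=1}^d\frac{c_ka_k}{1-a_k^2z^2}-t+\sum_{k=2}^d\frac{a_k^2}{z^{-1}-a_k^2z}
\]
has a positive imaginary part. Hence, for $y>0$, the function $\Im H(x+iy)$ strictly increases from $\phi(y)$ to $t(y_\infty-y)$ as $x$ runs from $0$ to $\infty$. This gives the existence and uniqueness of $x(y)$, and the implicit function theorem gives its smoothness. From $H'(z)z'=(\ln w)'$, we obtain $1=\Im z'=(\ln w)'\,\Im(1/H'(z))$, so that $w'<0$.

For any fixed $x>0$, we have $\Im H(x+iy_\infty)<0$. Therefore, $x(y)\to\infty$ as $y\uparrow y_\infty$. Then $w\to0$, because $\re^{H(z)}=R_\nu(z)\sqrt{1-z^2}\,\re^{-tz}$ and $R_\nu(z)=O(1/|z|)$.

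If $t<m$, then $\Im H(x+iy_0)>0$ for all $x>0$, whence $x(y)\to0$ as $y\downarrow y_0$. If $t\geqslant m$, then $H'$ strictly increases on $[0,1)$ from $m-t\leqslant0$ to $+\infty$ and has a unique zero $z_0$ there, which is $0$ exactly when $t=m$. The relation $\Im H(x+iy)=yH'(x)+o(y)$ for fixed $x\in(0,1)$ shows that $x(y)\to z_0$.
\end{proof}

We can now regard $\beta$ on the curve as a function of $w\in(0,w_0)$, where $w_0:=\re^{H(z_0)}$.

\begin{lemma}\label{lem:rep}
If $t>m$, then $\pi F_\nu(t)=\int_0^{w_0}\beta\,\rd w$. If $0<t\leqslant m$, then $w_0=V(y_0)\leqslant1$ and
\begin{equation}\label{rep}
\pi F_\nu(t)=\frac\pi2(1-w_0)+\int_0^{w_0}\beta\,\rd w+\int_0^{y_0}V\sin\phi\,\rd\ell .
\end{equation}
\end{lemma}

\begin{proof}
Deform the contour in (\ref{inv}) so that it goes from $\frac12$ to $z(y)$, follows the curve to $z(y')$, and then rises vertically. The vertical part is $O(\re^{-tx(y')})$ and vanishes as $y'\uparrow y_\infty$. On the curve, $\Im(G\,\rd z)=w\,\rd\beta$ by (\ref{H}). Integration by parts gives
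\[
\pi F_\nu(t)=\Im\int_{1/2}^{z(y)}G\,\rd z-w(y)\beta(z(y))+\int_0^{w(y)}\beta\,\rd w .
\]
Let $y\downarrow y_0$. If $t>m$, the first two terms tend to zero.

If $t=m$, then $z(y)\to0$ and $w(y)\to1$. The first term is $\beta(z(y))+o(1)$, since the form $(\re^H-1)\rd\tau$ is regular at $z=0$ and real on $(0,1)$. The first two terms therefore cancel in the limit.

If $t<m$, we reach $iy_0$ along the real and imaginary axes, avoiding the origin by a small quarter circle. The residue of $G$ at the origin is $1$, so the first term tends to $\frac\pi2+\int_0^{y_0}V\sin\phi\,\rd\ell$. The second term tends to $-\frac\pi2w_0$.
\end{proof}

\begin{theorem}\label{th:key}
For any $d\geqslant1$, $a_1,\ldots,a_d>0$ and $\nu\in\mathbb{Z}_+^d$,
\begin{equation}\label{key}
F_\nu(t)>0\quad\text{for all }t\in\mR,\qquad\quad F_\nu(t)>\frac13\quad\text{for all }t\leqslant m_\nu .
\end{equation}
If $d=1$, then $F_\nu(m_\nu)\to\frac13$ as $\nu\to\infty$.
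\end{theorem}

\begin{proof}
For $t>m$, positivity follows from Lemma~\ref{lem:rep}. Let $0<t\leqslant m$. We first show that the curve avoids the set $D_0:=\{z\in D:\beta(z)\leqslant\frac\pi3\}$.

The derivative of $\artanh z-z$ with respect to $\tau$ is $-1/(\sinh\tau\cosh^2\tau)$, and $4\sinh\tau\cosh^2\tau=\sinh3\tau+\sinh\tau$. Since $z\to0$ as $\alpha\to\infty$,
\[
\artanh z-z=\int_\alpha^\infty\frac{4\,\rd s}{\sinh(3s-3i\beta)+\sinh(s-i\beta)} .
\]
The imaginary part of the denominator is $-\cosh3s\,\sin3\beta-\cosh s\,\sin\beta$, which is negative for $0<\beta\leqslant\frac\pi3$. Thus, $\Im(\artanh z-z)>0$ on $D_0$.

Next, write $1/z=p_1-ip_2$. Then $p_1^2/\cos^2\beta-p_2^2/\sin^2\beta=1$, and the left-hand side increases with $\beta$ for fixed $p_1,p_2$. The set $D_0$ is therefore given by $4p_1^2-\frac43p_2^2\geqslant1$, so that $z\in D_0$ implies $a_kz\in D_0$ for every $k$. Since $\Im\ln(1-a_k^2z^2)<0$ in $D$, the function
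\[
H(z)=\sum_{k=1}^dc_k(\artanh(a_kz)-a_kz)+(m-t)z-\frac12\sum_{k=2}^d\ln(1-a_k^2z^2)
\]
has a positive imaginary part on $D_0$. Consequently, $\beta>\frac\pi3$ along the whole curve.

If $\max\phi\leqslant\pi$, then $\sin\phi\geqslant0$ on $[0,y_0]$, and (\ref{rep}) gives
\[
\pi F_\nu(t)>\frac\pi2(1-w_0)+\frac\pi3w_0\geqslant\frac\pi3 .
\]
If $\max\phi>\pi$, we move the entire contour in (\ref{inv}) to the imaginary axis instead. With $K(y):=\int_0^y\sin\phi\,\rd\ell$, integration by parts yields
\[
\pi F_\nu(t)=\frac\pi2+\int_0^\infty V\sin\phi\,\rd\ell=\frac\pi2+V(\infty)K(\infty)-\int_0^\infty K\,\rd V .
\]
The function $V$ is nonnegative and nonincreasing, with $V(0)=1$. The last two terms thus form an average of $K$, and $K\geqslant-\frac12$ by Lemma~\ref{lem:osc}. Hence, $\pi F_\nu(t)\geqslant\frac\pi2-\frac12>\frac\pi3$, which completes the proof of (\ref{key}).

Finally, let $d=1$ and $t=m$. Then $H=m(\artanh z-z)$, the curve does not depend on $\nu$, and $\pi F_\nu(m)=\int_0^1\beta\,\rd w$. For fixed $w\in(0,1)$, the point of the curve with $\artanh z-z=\frac1m\ln w$ tends to $0$ as $m\to\infty$. Since $\artanh z-z\sim z^3/3$ is negative there, both $\arg z$ and $\beta$ tend to $\frac\pi3$. Bounded convergence gives the limit.
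\end{proof}

The theorem has an operator form. Let $q$ be a positive definite quadratic form on a finite-dimensional phase space, let $\mathrm{Op}$ denote the Weyl quantisation, and let $\chi_t$ be the indicator of $[t,\infty)$. By Williamson's theorem and symplectic covariance, we may take $q=\sum_ka_k(\xi_k^2+\eta_k^2)$. Then $\mathrm{Op}(\chi_t\circ q)$ commutes with the phase rotations, and its eigenvalues in the number states are $F_\nu(t)$ by Lemma~\ref{lem:Meh}. Therefore,
\begin{equation}\label{op}
\chi_t(\mathrm{Op}(q))\preccurlyeq3\,\mathrm{Op}(\chi_t\circ q),\qquad t\in\mR,
\end{equation}
with the best possible constant. Nonnegativity of the right-hand side alone is the bound for ellipsoids conjectured in \cite[Conjecture~8.1.1]{L24}. It serves here as an ingredient, while the comparison of tails rests on the second inequality in (\ref{key}).

\section{Comparison of Tail Probabilities}\label{sec:tail}

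Since $F_\nu\geqslant0$, Tonelli's theorem and Lemma~\ref{lem:Meh} give, for all $s>0$,
\[
\int_0^\infty\re^{-st}\,\bE F_N(t-C)\,\rd t=\frac{1-\bE(\re^{-sC}R_N(-s))}{s}=\frac{1-\bM\re^{-s\wQ_*}}{s}=\int_0^\infty\re^{-st}\,\bP_*(\wQ_*>t)\,\rd t .
\]
By uniqueness of the Laplace transform,
\begin{equation}\label{mix}
\bP_*(\wQ_*>t)=\bE F_N(t-C)\qquad\text{for almost all }t>0 .
\end{equation}

\begin{theorem}\label{th:tail}
Suppose $X$ has a Wigner measure. Then $\bP(Q\geqslant x)\leqslant3\,\bP_*(Q_*\geqslant x)$ for every $x\in\mR$. No smaller factor is valid for all such processes. No factor smaller than $\re$ is valid for all zero-mean Gaussian processes.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:key}, the random variable $F_N(t-C)$ is positive and exceeds $\frac13$ on the event $\wQ=C+m_N>t$. Hence, (\ref{mix}) implies $\bP(\wQ>t)\leqslant3\,\bP_*(\wQ_*>t)$ for almost all $t>0$, and for all $t>0$ by right continuity. As the truncations exhaust the basis, the two events increase to $\{Q>t\}$ and $\{Q_*>t\}$. Finite signed measures are continuous along monotone sequences of sets, so the inequality passes to $Q$ and $Q_*$. Letting $t\uparrow x$ proves the claim for $x>0$, and it is trivial for $x\leqslant0$.

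For the remaining claims, take a position-momentum pair $\xi,\eta$ and the process
\begin{equation}\label{one}
X(t):=\sqrt{a/T}\,\begin{bmatrix}\xi\\ \eta\end{bmatrix},\qquad\text{for which}\quad Q=a(\xi^2+\eta^2).
\end{equation}
In the $\nu$th number state, the Wigner function is a Schwartz function and provides a Wigner measure concentrated on constant trajectories. In this state, $\bP(Q\geqslant m_\nu)=1$, whereas $\bP_*(Q_*\geqslant m_\nu)=F_\nu(m_\nu)$. The latter tends to $\frac13$ as $\nu\to\infty$ and equals $1/\re$ in the Gaussian state $\nu=0$.
\end{proof}

\section{Comparison of Convex Penalties}\label{sec:conv}

Let $x_+:=\max(x,0)$. For $r=2,3$, denote by $\fF_r$ the class of functions on $\mR_+$ of the form
\begin{equation}\label{cone}
f(x)=b_0+b_1x+b_2x^2+\int_{\mR_+}(x-t)_+^r\,\sigma(\rd t),
\end{equation}
where $b_0,b_1\in\mR$, $b_2\geqslant0$, and $\sigma$ is a nonnegative locally finite measure. By Taylor's formula, a smooth function belongs to $\fF_r$ exactly when its derivatives of orders $2,\ldots,r+1$ are nonnegative. The class contains $\re^{\theta x}$ for $\theta\geqslant0$, and $(x-t)_+^p$ for $t\geqslant0$ and real $p\geqslant r$.

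Jensen's inequality is not available for the signed measures $\mu_\nu$. The next lemma recovers it for truncated cubes by removing one excitation at a time.

\begin{lemma}\label{lem:cube}
For all $\nu\in\mathbb{Z}_+^d$ and $t\in\mR$, the function $g_t(x):=(x-t)_+^3$ satisfies $\int g_t\,\rd\mu_\nu\geqslant g_t(m_\nu)$.
\end{lemma}

\begin{proof}
We use induction on $\sum_k\nu_k$. For $\nu=0$, the measure is a probability law, and Jensen's inequality applies.

Otherwise, obtain $\nu'$ by lowering a positive entry $\nu_k$ by one, and put $a:=a_k$. Then $\mu_\nu=\mu_{\nu'}*(2\varepsilon_a-\delta_0)$. The moments of $2\varepsilon_a-\delta_0$ of orders $0,1,2$ are $1,2a,4a^2$, the same as those of the unit mass at $2a$. Taylor's formula with integral remainder therefore gives
\[
\int g_t(y+x)\,(2\varepsilon_a-\delta_0)(\rd x)-g_t(y+2a)=\int_0^\infty g_t'''(y+s)\,J_a(s)\,\rd s,
\]
where
\[
J_a(s):=\int(x-s)_+^2\,\varepsilon_a(\rd x)-\frac12(2a-s)_+^2=2a^2\Big(\re^{-s/a}-\Big(1-\frac{s}{2a}\Big)_+^2\Big).
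\]
This kernel is nonnegative because $\re^{-x}\geqslant(1-x)_+$. Integration over $\mu_{\nu'}(\rd y)$ and Theorem~\ref{th:key} lead to
\[
\int g_t\,\rd\mu_\nu-\int g_{t-2a}\,\rd\mu_{\nu'}=6\int_0^\infty F_{\nu'}(t-s)J_a(s)\,\rd s\geqslant0 .
\]
By the induction hypothesis, $\int g_{t-2a}\,\rd\mu_{\nu'}\geqslant g_{t-2a}(m_{\nu'})=g_t(m_\nu)$.
\end{proof}

\begin{theorem}\label{th:conv}
Suppose $X$ has a Wigner measure and $f\in\fF_3$. If $\bP_*$ is not nonnegative, suppose also that $f(Q_*)$ is $|\bP_*|$-integrable. Then $\bE Q=\bM Q_*$ and
\[
\bE f(Q)\leqslant\bM f(Q_*).
\]
\end{theorem}

\begin{proof}
Let $g(x)$ be one of the functions $x$, $x^2$ or $(x-t)_+^3$ with $t\geqslant0$. Multiply (\ref{mix}) by $g'$ and integrate over $\mR_+$. Tonelli's theorem gives
\[
\bM g(\wQ_*)=\bE\int g(C+x)\,\mu_N(\rd x),
\]
provided, in the signed case, that $g(Q_*)$ is integrable. This proviso holds for $g(x)=x$ and for every term actually present in (\ref{cone}). By (\ref{mom}) and Lemma~\ref{lem:cube}, the right-hand side equals $\bE\wQ$ for $g(x)=x$ and is at least $\bE g(\wQ)$ in the other two cases. Monotone convergence, applied separately to the positive and negative parts of $\bP_*$, removes the truncation. It remains to combine the terms according to (\ref{cone}).
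\end{proof}

\section{Monotonicity in the Commutator for Gaussian States}\label{sec:gauss}

A Gaussian quantum process can be joined to its classical counterpart by a family of such processes. For $0\leqslant\hbar\leqslant1$, let $X_\hbar$ be the Gaussian process with the same mean and real covariance as $X$ and with the commutator kernel $\hbar\Lambda$. It exists because $\cP+i\hbar\cL=\hbar(\cP+i\cL)+(1-\hbar)\cP\succcurlyeq0$. All these processes have the same Wigner measure. Their costs $Q_\hbar$ satisfy $Q_1=Q$ and $Q_0=Q_*$ in law.

\begin{theorem}\label{th:gauss}
Suppose $X$ is Gaussian, with arbitrary continuous mean, and $f\in\fF_2$. Then $\bE f(Q_\hbar)\in(-\infty,+\infty]$ is a nonincreasing function of $\hbar\in[0,1]$. In particular, $\bE f(Q)\leqslant\bM f(Q_*)$.
\end{theorem}

\begin{proof}
Fix a truncation, using the same basis for all $\hbar$. For $\hbar>0$, the weights of $X_\hbar$ are $h_k:=\hbar a_k$. Given $\theta_0,\ldots,\theta_d\leqslant0$, apply Lemma~\ref{lem:Meh} to $X_\hbar$ with $s_0=-\theta_0$ and $s_kh_k=-\tanh(\theta_kh_k)$. This yields
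\begin{equation}\label{joint}
\bE\,\re^{\theta_0C+\sum_k\theta_kh_k(2N_k+1)}=\bM\Big(\re^{\theta_0q_0}\prod_{k=1}^d g(\theta_k,h_k,q_k)\Big),\qquad
g(\theta,h,q):=\frac{\re^{q\tanh(\theta h)/h}}{\cosh(\theta h)} .
\end{equation}
The $q_k$ are quadratic forms in Gaussian variables and have exponential moments. The right-hand side is therefore holomorphic in a polydisc $\max_k|\theta_k|<\epsilon$, with $\epsilon$ independent of $\hbar$, and can be differentiated under $\bM$. Its derivatives at the origin are the joint moments of the nonnegative variables on the left. Hence, (\ref{joint}) holds for all real points of this polydisc.

With $u:=\theta h$, direct differentiation shows that
\[
h\,\partial_hg=(u-\sinh u\cosh u)\,h^{-1}\partial_\theta g-(\sinh u)^2g .
\]
On the left of (\ref{joint}), the operation $h_k^{-1}\partial_{\theta_k}$ inserts the factor $2N_k+1$. Put $Z_\hbar(\theta):=\bE\re^{\theta\wQ_\hbar}$ for $0<\theta<\epsilon$. Differentiating (\ref{joint}) in $\hbar$ and then setting every $\theta_k$ equal to $\theta$, we obtain
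\begin{equation}\label{flow}
\hbar\,\partial_\hbar Z_\hbar(\theta)=-\frac12\sum_{k=1}^d\bE\Big(\re^{\theta\wQ_\hbar}\big((N_k+1)(\re^{2\theta h_k}-1-2\theta h_k)-N_k(\re^{-2\theta h_k}-1+2\theta h_k)\big)\Big).
\end{equation}
Since $\re^{\pm2\theta h}-1\mp2\theta h=\theta^2\int_0^{2h}(2h-x)\re^{\pm\theta x}\rd x$, this can be written as
\[
-\frac{2\hbar}{\theta^3}\,\partial_\hbar Z_\hbar(\theta)=\int_\mR\re^{\theta t}\,\Gamma_\hbar(t)\,\rd t,
\]
where
\[
\Gamma_\hbar(t):=\sum_{k=1}^d\bE\int_0^{2h_k}(2h_k-x)\big(\mathbf{1}_{\{t<\wQ_\hbar+x\}}+N_k\mathbf{1}_{\{|t-\wQ_\hbar|<x\}}\big)\,\rd x\geqslant0 .
\]
By (\ref{joint}), the law of $(C,N)$ is weakly continuous in $\hbar\in(0,1]$, so $\Gamma_\hbar(t)$ is jointly measurable. The same formula shows that $Z_\hbar(\theta)$ is continuous at $\hbar=0$, with $\wQ_0=\wQ_*$ in law.

Now, the continuous function $U_\hbar(t):=\bE(\wQ_\hbar-t)_+^2$ satisfies $\int_\mR\re^{\theta t}U_\hbar(t)\,\rd t=2Z_\hbar(\theta)/\theta^3$. For $0\leqslant\hbar_0<\hbar_1\leqslant1$, Tonelli's theorem and uniqueness of the two-sided Laplace transform give
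\[
U_{\hbar_0}(t)-U_{\hbar_1}(t)=\int_{\hbar_0}^{\hbar_1}\Gamma_\hbar(t)\,\frac{\rd\hbar}{\hbar}\geqslant0
\]
for almost all $t$. By continuity, $U_{\hbar_0}\geqslant U_{\hbar_1}$ everywhere, and monotone convergence removes the truncation. Since $\bE Q_\hbar=\bM Q_*$ does not depend on $\hbar$, the claim follows from (\ref{cone}).
\end{proof}

\section{Necessity of the Conditions on the Penalty}\label{sec:lim}

Parts (a) and (b) below show that the exponents $3$ and $2$ in Theorems~\ref{th:conv} and \ref{th:gauss} cannot be lowered by one. Part (c) identifies the admissible smooth penalties in the Gaussian case when their location is arbitrary.

\begin{theorem}\label{th:lim}
\begin{itemize}
\item[(a)] There exist a process with a signed Wigner measure and $t>0$ such that $\bE(Q-t)_+^2>\bM(Q_*-t)_+^2$.
\item[(b)] There exists a zero-mean Gaussian process such that $\bE(Q-3)_+>\bM(Q_*-3)_+$.
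\item[(c)] Suppose $f\in C^6(\mR)$ and $f^{(6)}$ has at most polynomial growth. Then $\bE f(Q-t)\leqslant\bM f(Q_*-t)$ for all Gaussian processes and all $t\in\mR$ if and only if $f''\geqslant0$ and $f'''\geqslant0$ on $\mR$.
\end{itemize}
\end{theorem}

\begin{proof}
All the examples use the process (\ref{one}).

(a) Let $a=1$, take the $\nu$th number state, and put $m:=2\nu+1$. The function $E_\nu(t):=\int(x-t)_+^2\mu_\nu(\rd x)-(m-t)_+^2$ equals $1$ for $t\leqslant0$ by (\ref{mom}). Suppose that $E_\nu\geqslant0$ everywhere for all $\nu$. We have
\[
\int_\mR\re^{z(t-m)}E_\nu(t)\,\rd t=\frac{2}{z^3}\Big(\frac{\re^{m(\artanh z-z)}}{\sqrt{1-z^2}}-1\Big),\qquad0<\Re z<1 .
\]
Substitute $z=(3/m)^{1/3}s$, multiply by $\frac{3}{2m}$ and let $m\to\infty$. Then $g(s):=(\re^{s^3}-1)/s^3$ is a locally uniform limit, in $\Re s>0$, of Laplace transforms of nonnegative measures. The Cauchy--Schwarz inequality gives $(g''')^2\leqslant g''g''''$ for $s>0$, and hence at $s=0$. This contradicts $g''(0)=0$ and $g'''(0)=3$.

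(b) Let $a=1$, and take the squeezed vacuum in which $\xi,\eta$ have variances $\frac\lambda2$, $\frac1{2\lambda}$, with $\lambda=50$. Its wave function is even, so $Q$ takes values in $\{1,5,9,\ldots\}$. The overlap with the ground state gives $\bP(Q=1)=2\sqrt\lambda/(1+\lambda)$. On the classical side, the density of the position is at most $1/\sqrt{\pi\lambda}$. Therefore,
\[
\bE(3-Q)_+=\frac4{\sqrt\lambda}\,\frac{\lambda}{1+\lambda},\qquad
\bM(3-Q_*)_+\leqslant\frac1{\sqrt{\pi\lambda}}\int_\mR(3-x^2)_+\,\rd x=\frac4{\sqrt\lambda}\sqrt{\frac3\pi} .
\]
Since $\frac{50}{51}>0.98>\sqrt{3/\pi}$ and $\bE Q=\bM Q_*$, the claim follows.

(c) Sufficiency follows from Theorem~\ref{th:gauss}. For necessity, fix $b\geqslant0$ and take a coherent state with $a((\bE\xi)^2+(\bE\eta)^2)=b$. The number operator is Poisson with mean $\frac b{2a}$, and
\[
\ln\bE\re^{zQ}=az+\frac b{2a}(\re^{2az}-1),\qquad \ln\bM\re^{zQ_*}=-\ln(1-az)+\frac{bz}{1-az} .
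\]
Both means equal $a+b$. The second and third central moments of $Q_*$ exceed those of $Q$ by $a^2$ and $2a^2b+2a^3$. As $a\to0$, the fourth central moments differ by $O(a^3)$, and each central moment of higher order is $O(a^3)$. Taylor's formula about the mean gives
\[
\bM f(Q_*-t)-\bE f(Q-t)=a^2\Big(\frac12f''(b-t)+\frac b3f'''(b-t)\Big)+O(a^3).
\]
Thus, $3f''(x)+2bf'''(x)\geqslant0$ for all $x\in\mR$ and $b\geqslant0$. Taking $b=0$ and $b\to\infty$ completes the proof.
\end{proof}

\section{Application to Open Quantum Harmonic Oscillators}\label{sec:osc}

Consider an open quantum harmonic oscillator as in \cite[Sec.~10]{VPJ21}. Its system variables $\mathcal{X}$ obey the Hudson--Parthasarathy equation \cite{HP84}
\[
\rd\mathcal{X}=A\mathcal{X}\,\rd t+B\,\rd W,
\]
where $W$ is a quantum Wiener process and the real matrices $A,B$ are physically realisable. The cost (\ref{Q}) is formed from $X=S\mathcal{X}$ with a real weighting matrix $S$. We associate with this system the classical equation
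\begin{equation}\label{SDE}
\rd\mathcal{Y}=A\mathcal{Y}\,\rd t+B\,\rd W_*,
\end{equation}
driven by a standard Wiener process $W_*$ independent of $\mathcal{Y}(0)$.

\begin{theorem}\label{th:osc}
Suppose the state is the product of the vacuum field state and an initial system state whose Wigner function is nonnegative and has finite second moments. Let this function be the density of $\mathcal{Y}(0)$. Then, for any $S$ and $T>0$, Theorems~\ref{th:tail} and \ref{th:conv} apply with $Q_*=\int_0^T|S\mathcal{Y}(t)|^2\rd t$. If the initial state is Gaussian, Theorem~\ref{th:gauss} applies as well.
\end{theorem}

\begin{proof}
Variation of constants gives $X[u]=v^\rT\mathcal{X}(0)+\int_0^Th(t)^\rT\rd W(t)$, with deterministic $v$ and $h$ depending linearly on $u$. The same $v,h$ represent $\langle u,S\mathcal{Y}\rangle$ in terms of $\mathcal{Y}(0)$ and $W_*$. In the product state, the expectation of $\re^{iX[u]}$ is the Fourier transform of the initial Wigner function at $v$, multiplied by $\re^{-\|h\|^2/2}$. This is the characteristic functional of $S\mathcal{Y}$, which has a finite second moment in $\cH$. Hence, (\ref{Wig}) holds.
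\end{proof}

No stability or rank conditions on $A,B,S$ are involved. If a cost level is exceeded with probability at most $\delta$ by the classical model (\ref{SDE}), then the quantum system exceeds it with probability at most $3\delta$. Any classical estimate, including one obtained by simulating trajectories, can be transferred in this way without finding the eigenfunctions of the commutator kernel. The price is that the bound does not register the reduction in risk due to noncommutativity, which the QEF retains.

\section{Conclusion}\label{sec:conc}

For quantum processes with a Wigner measure, the upper tail of the quadratic cost has been bounded by three times that of its classical counterpart. The constant comes from the angle $\frac\pi3$ at which a path of steepest descent leaves a cubic saddle point, and it is approached by highly excited number states. Averaged penalties have been compared with constant one, for the class $\fF_3$ under the stated integrability condition and for the larger class $\fF_2$ in Gaussian states.

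The examples which force the constant $3$ and exclude $\fF_2$ in general have signed Wigner measures. For nonnegative Wigner measures, we have located the best tail constant only within $[\re,3]$, and we do not know whether the comparison for $\fF_2$ holds for all of them.

\appendix
\section{An Oscillatory Integral Estimate}\label{sec:app}

The following estimate was used in the proof of Theorem~\ref{th:key}. Its proof employs two tabulated values of the sine integral:
\[
\int_0^\pi\frac{\sin s}{s}\,\rd s=1.8519\ldots>1.85,\qquad \int_\pi^{2\pi}\frac{|\sin s|}{s}\,\rd s=0.4337\ldots<0.44 .
\]

\begin{lemma}\label{lem:osc}
Suppose $\phi$ and $\rd\ell$ are given by (\ref{phi}), with $t>0$, $c_k>0$, $0<a_k\leqslant1$ and $\max_{\mR_+}\phi>\pi$. Then $K(y):=\int_0^y\sin\phi\,\rd\ell\geqslant-\frac12$ for all $y\geqslant0$.
\end{lemma}

\begin{proof}
Let $r>0$ be the point at which $\phi$ attains its maximum. Subtracting $\phi'(r)=0$ from $\phi'(y)$ gives
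\begin{equation}\label{kap}
\phi'(y)=\kappa(y)\frac{r^2-y^2}{1+y^2},\qquad
\kappa(y):=\sum_{k=1}^d\frac{c_ka_k^3}{1+a_k^2r^2}\,\frac{1+y^2}{1+a_k^2y^2}.
\end{equation}
The function $\kappa$ is positive and nondecreasing, since $a_k\leqslant1$. Put
\[
\Delta(y):=\frac{\rd\phi}{\rd\ell}=\kappa(y)\frac{y(r^2-y^2)}{\sqrt{1+y^2}} .
\]
Let $y_1<r$ be the first point at which $\phi=\pi$. Then $K\geqslant0$ on $[0,y_1]$. Concavity gives $y\phi'(y)\leqslant\phi(y)$, so that $\rd y/y\geqslant\rd\phi/\phi$ and
\begin{equation}\label{lobe}
K(y_1)\geqslant\frac{1.85}{\sqrt{1+y_1^2}} .
\end{equation}
We will also use $\int_y^\infty\rd\ell=\arsinh(1/y)$.

Suppose first that $y_1\geqslant\frac14$. For $y\geqslant y_1$,
\[
K(y)\geqslant\frac{1.85}{\sqrt{1+y_1^2}}-\arsinh\frac1{y_1}.
\]
The derivative of the right-hand side in $y_1$ has the sign of $1-0.85y_1^2$. This expression thus increases and then decreases to $0$. At $y_1=\frac14$, it exceeds $1.79-2.1>-\frac12$, which settles this case.

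Now let $y_1<\frac14$, so that $K(y_1)>1.79$ by (\ref{lobe}). Put $p:=\frac12\min(r,1)$. We estimate separately the parts of the integral over $[y_1,y]$ which lie below and above $p$. Either part may be empty.

On $(0,p]$, the logarithmic derivative of $\Delta/\kappa$ is
\[
\frac1{y(1+y^2)}-\frac{2y}{r^2-y^2}\geqslant\frac4{5y}-\frac2{3y}>0,
\]
so that $\Delta$ is increasing. Also, (\ref{kap}) gives $\phi(y)\leqslant\kappa(y)r^2y$, whence $\Delta\geqslant\frac34\sqrt{\frac45}\,\phi\geqslant\frac23\phi$ on this interval. In the variable $s=\phi$, the part below $p$ is an integral of $\sin s$, starting from $\pi$, with the decreasing weight $1/\Delta\leqslant\frac3{2s}$. Its portion beyond $2\pi$ is nonnegative. This part is therefore at least $-\frac32\cdot0.44=-0.66$.

If $r\geqslant1$, the part above $p=\frac12$ is at least $-\arsinh2>-1.45$.

If $r<1$, the portion in $[\frac r2,2r]$ is at least $-\ln4>-1.39$. On $[2r,\infty)$, the function $|\Delta|$ is increasing. By the second mean value theorem, the portion there is bounded in modulus by $2/|\Delta(2r)|$. From (\ref{kap}), we have $\pi<\phi(r)\leqslant\frac23\kappa(r)r^3$, and hence,
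\[
|\Delta(2r)|\geqslant\frac{6\kappa(r)r^3}{\sqrt5}>\frac{9\pi}{\sqrt5},\qquad\frac2{|\Delta(2r)|}<0.16 .
\]

In both cases, the part above $p$ is at least $-1.55$. Thus, $K(y)\geqslant1.79-0.66-1.55=-0.42$ for all $y\geqslant y_1$.
\end{proof}

\end{document}
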